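# SHARP BOUNDS FOR DENSITY ESTIMATION USING CENTRED KERNELS WITH UNIT MASS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inverse Gaussian and reciprocal inverse Gaussian (RIG) kernel estimators have a leading bias which involves only the second derivative of the unknown density $f$. This paper asks when a non-negative linear estimator on the half-line can have this property and also integrate to one. For smooth positive $f$ and localised kernels, we show that a mean integrated squared error of order $n^{-4/5}$ forces the locally averaged kernel variance to be asymptotically affine. It must be proportional to the tangent line of $f$ at the origin, unless that line is zero. We find the best constant and a kernel which attains it. If $f(0)=0<f'(0)$, the bias has to be of the RIG form, and the best constant is .961 times the RIG constant. If $f'(0)<0$, the rate $n^{-4/5}$ cannot be reached. Suppose further that $f$ attains its maximum only at the origin. Then, among kernels, localised or not, which reproduce linear functions outside a strip of width $\delta_n$, with $n^{-2/3}\ll\delta_n\ll1$, the best error is of order $(n^4\delta_n)^{-1/5}$, and we give its exact constant.

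*Key words:* Boundary bias, Reciprocal inverse Gaussian kernel, Variable kernel, Bona fide estimator, Lower bound, Density estimation.

*JEL Classification:* C13, C14. *MSC 2020:* 62G07, 62G20.

## 1 Introduction

This paper studies estimators of a density $f$ on $[0,\infty)$ which average a non-negative kernel over the sample. Following the gamma kernels of CHEN (2000), SCAILLET (2004) introduced the inverse Gaussian (IG) and reciprocal inverse Gaussian (RIG) kernels. Their distinctive feature is that they are centred: the kernel used at $x$ is a probability density with mean $x$. The leading biases, $\frac12x^3f''(x)b$ and $\frac12xf''(x)b$, therefore contain neither $f$ nor $f'$.

The two estimators differ greatly in their total mass. The IG estimate has an infinite integral. The RIG estimate is a mixture of normal densities in $x$, so it integrates to one apart from a small leak below zero. This is remarkable, since a bandwidth which varies with $x$ usually destroys unit mass, while a bandwidth which varies with the observation usually destroys centring (see TERRELL and SCOTT (1992)). We ask which other kernels combine the two properties, and how accurate they can be.

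The available methods suggest a conflict. The modified gamma estimator of CHEN (2000) is centred away from the origin, but does not integrate to one. The smoothed histogram of GAWRONSKI and STADTMÜLLER (1980) integrates to one, but has $f'$ in its bias. Other asymmetric kernels with unit mass are discussed by JONES and HENDERSON (2007), HOFFMANN and JONES (2015) and GEENENS (2021). Boundary kernels take negative values (MÜLLER (1991)). Reflection (SCHUSTER (1985)) has a mean integrated squared error (MISE) of order $n^{-3/4}$ at best when $f'(0)\neq0$. The RIG estimator itself suffers from boundary bias when $f(0)>0$, as IGARASHI and KAKIZAWA (2014) pointed out. The negative results known to us concern given families, such as convolution kernels (BERTIN, EL KOLEI and KLUTCHNIKOFF (2019)) or gamma kernels (OUIMET (2026)). They leave open whether a better designed kernel could remove the conflict.

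We obtain lower bounds for kernels of arbitrary shape, which may even depend on $f$, together with kernels attaining them. For localised kernels and $f(0)=0<f'(0)$, the RIG bias is the only one compatible with unit mass, centring and the rate $n^{-4/5}$. For densities such as the exponential, no kernel has all three properties.

Section 2 states the results, and Section 3 evaluates the bounds for some usual densities. Section 4 concludes. All proofs are in the appendix.

## 2 Centred kernel estimators with unit mass

The observations $X_1,\dots,X_n$ are independent with density $f$. Throughout, $f$ is twice continuously differentiable on $[0,\infty)$, is positive on $(0,\infty)$, and satisfies
$$\int_0^\infty (xf''(x))^2dx<\infty,\qquad \int_0^\infty x|f''(x)|dx<\infty .$$
It follows that $f$ and $f'$ are bounded, and that $f(x)$ and $xf'(x)$ vanish at infinity. Integrals without limits run over the whole range of the variable.

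A kernel is a non-random measurable function $K\geq0$ on $(0,\infty)^2$. We put
$$\hat f(x)=n^{-1}\sum_{i=1}^nK(x,X_i),\qquad Tg(x)=\int K(x,u)g(u)du,\qquad M(u)=\int K(x,u)dx .$$
The bias is $Tf-f$, and $MISE(K)=E\int(\hat f-f)^2$. We call $K$ *proper* if $M=1$ and *subproper* if $M\leq1$, almost everywhere. In a Taylor expansion of the bias, the coefficients of $f(x)$ and $f'(x)$ are
$$e_0(x)=\int K(x,u)du-1,\qquad e_1(x)=\int(u-x)K(x,u)du .$$
We say that $K$ is *centred beyond* $\delta$ if both vanish for $x>\delta$.

The IG kernel is centred beyond $0$. It has a positive limit as $x\to\infty$, so that $M=\infty$. The RIG kernel can be written as
$$K_{RIG}(x,u)=\frac1{\sqrt{2\pi bu}}\exp\left(-\frac{(x-b-u)^2}{2bu}\right).\tag{1}$$
It is centred beyond $b$, and the normal tail bound gives $0\leq1-M(u)\leq e^{-u/(2b)}$.

To measure the amount of smoothing at a point $s$, let $G_s(x,u)=|u-s|$ if $s$ lies between $x$ and $u$, and $G_s(x,u)=0$ otherwise. Define
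$$W(s)=2\int_\delta^\infty\!\!\int G_s(x,u)K(x,u)\,du\,dx,\qquad m(u)=\int_\delta^\infty K(x,u)dx .$$
Since $2\int G_s(x,u)ds=(u-x)^2$, the function $W$ is a local average of the kernel variance. For a fixed symmetric kernel supported on $[-h,h]$, it equals that variance when $s>\delta+h$.

Our first proposition involves no asymptotics.

**Proposition 1 (Concavity)**

*i) If $K$ is subproper and centred beyond $\delta\geq0$, then*
$$W(s)=2\int_0^s(s-u)\left(m(u)-1_{\{u>\delta\}}\right)du .\tag{2}$$
*We have $0\leq W'\leq2\delta$, and $W$ is positive and concave on $(\delta,\infty)$. In particular $\delta>0$.*

*ii) Conversely, let $h>0$ be such that $h^2$ is concave on $(0,\infty)$, and let $\delta>0$ satisfy $h(\delta)\leq\delta$. For any symmetric density $k$ on $[-1,1]$, the kernel*
$$K(x,u)=\frac1{h(x)}k\left(\frac{u-x}{h(x)}\right),\qquad x>\delta,\tag{3}$$
*is centred beyond $\delta$ and satisfies $m\leq1$ almost everywhere. If $h^2$ is affine, then $m=1$ almost everywhere on $(2\delta,\infty)$.*

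A kernel centred on the whole half-line thus always creates mass, and an exceptional strip such as the interval $(0,b)$ of the RIG kernel cannot be avoided. Beyond the strip we have $W''=-2(1-m)$. For a proper kernel, $W$ can therefore bend at $u$ only if an observation at $u$ sends mass back to the strip.

The proof of (2) uses the potential functions familiar from Skorokhod embedding (CHACON and WALSH (1976)). The equality case in ii) is a form of the Cauchy–Schlömilch substitution (see BAKER (2008)). KAKIZAWA (2018) gives related extensions of the IG and RIG kernels based on symmetric densities.

We now turn to sequences $K_n$. We only require the errors in mass and centring to be negligible with respect to $n^{-2/5}$, the usual order of the bias.

**(A1)** $\int|M_n(u)-1|f(u)du=o(n^{-2/5})$.

**(A2)** $\int_J(|e_{0,n}|+|e_{1,n}|)=o(n^{-2/5})$ for every compact interval $J\subset(0,\infty)$.

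**(A3)** For all $\varepsilon,L>0$, the integral of $(1+u)K_n(x,u)$ over $\{|u-x|>\varepsilon,\ \min(x,u)\leq L\}$ is $o(n^{-2/5})$.

Condition (A3) is what we mean by a *localised* kernel: an observation has a negligible effect at a fixed distance. Every proper kernel satisfies (A1). With $b$ of order $n^{-2/5}$, the RIG kernel satisfies (A2), and it satisfies (A3) by the normal tail bound applied to (1). It also satisfies (A1) when $f(0)=0$, since the integral is then $O(b^2)$.

Let
$$\mathcal V_f=\{V(x)=\alpha+\beta x:\ \alpha,\beta\geq0,\ \ \alpha+\beta>0,\ \ \beta f(0)=\alpha f'(0)\}.$$

**Proposition 2 (Bias)**

*Assume (A1)–(A3), and suppose that $MISE(K_n)=O(n^{-4/5})$ along a subsequence. Then there are $V\in\mathcal V_f$ and a further subsequence along which*
$$n^{2/5}\int_J(T_ng-g)\longrightarrow\frac12\int_JVg''$$
*for every compact interval $J\subset(0,\infty)$ and every bounded $g\in C^2[0,\infty)$.*

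Good performance at a single density thus dictates the form of the bias at all the others. The set $\mathcal V_f$ depends only on the tangent line $f(0)+f'(0)x$, and there are three cases.

- If $f'(0)<0$, the set is empty.
- If $f'(0)\geq0$ and the tangent line is not zero, the set consists of its positive multiples. We get the RIG bias $xg''(x)$ when $f(0)=0$, and the bias $g''(x)$ of the reflection estimator when $f'(0)=0$.
- If $f(0)=f'(0)=0$, the set contains all affine functions which are positive on $(0,\infty)$.

From now on $k(z)=\frac34(1-z^2)_+$ is the kernel of EPANECHNIKOV (1969), and $R=3/(5\sqrt5)$. Put
$$Q_f(V)=\frac54\left(R\int fV^{-1/2}\right)^{4/5}\left(\int(Vf'')^2\right)^{1/5}.$$
Given $V\in\mathcal V_f$ and $b>0$, let $h^2=5bV$, and let $\delta$ be the positive solution of $h(\delta)=\delta$. Define $K_{V,b}$ by (3) for $x>\delta$, and by
$$K_{V,b}(x,u)=(1-m(u))\,\frac{V(x)}{\int_0^\delta V},\qquad x\leq\delta .\tag{4}$$
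By Proposition 1, this kernel is non-negative, proper and centred beyond $\delta$.

**Proposition 3 (Optimal MISE)**

*i) Under (A1)–(A3),*
$$\liminf_{n\to\infty}n^{4/5}MISE(K_n)\geq\inf_{V\in\mathcal V_f}Q_f(V).$$
*In particular $n^{4/5}MISE(K_n)\to\infty$ if $f'(0)<0$.*

*ii) Let $V\in\mathcal V_f$ and*
$$b=\left(\frac{R\int fV^{-1/2}}{\int(Vf'')^2}\right)^{2/5}n^{-2/5}.$$
*Then $K_{V,b}$ satisfies (A1)–(A3), and $n^{4/5}MISE(K_{V,b})\to Q_f(V)$. Its bias is $O(b)$ uniformly on each interval $(0,L]$.*

When $f(0)=0<f'(0)$, the optimal MISE is therefore asymptotic to
$$\frac54\left(\frac3{5\sqrt5}\int_0^\infty x^{-1/2}f(x)dx\right)^{4/5}\left(\int_0^\infty(xf''(x))^2dx\right)^{1/5}n^{-4/5}.$$
This is the expression $MISE^{**}_{RIG}$ of SCAILLET (2004) multiplied by $(2\sqrt\pi R)^{4/5}\approx.961$. Under (A1)–(A3), full knowledge of $f$, with a free choice of kernel shape and bandwidth at every point, improves on that expression by less than four percent.

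When $f'(0)<0$, it remains to find how much is lost. The answer depends on the width of the strip in which centring is given up. We no longer assume (A3), so that concave variance functions become available. Define
$$C_f=\inf_V\ \frac54\left(R\int fV^{-1/2}\right)^{4/5}\left|\int Vf''\right|^{2/5},$$
where $V$ ranges over the positive concave functions on $(0,\infty)$.

**Proposition 4 (Mode at the origin)**

*Assume that $f'(0)<0$ and that $f(x)<f(0)$ for all $x>0$. Then $0<C_f<\infty$. Let $\delta_n\to0$.*

*i) If $K_n$ is subproper and centred beyond $\delta_n$, then*
$$\liminf_{n\to\infty}\,(n^4\delta_n)^{1/5}MISE(K_n)\geq C_f .$$
*Moreover, for some $c>0$ depending only on $f$, and for all large $n$,*
$$MISE(K_n)\geq c\left(\delta_n^{-1}W_n(1)^2+n^{-1}W_n(1)^{-1/2}\right).\tag{5}$$

*ii) If $n^{2/3}\delta_n\to\infty$, the infimum of the MISE over all proper kernels centred beyond $\delta_n$ is*
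$$(C_f+o(1))\,n^{-4/5}\delta_n^{-1/5}.$$

The constant contains the square of $\int Vf''$ where one usually finds $\int(Vf'')^2$. The reason is that the bias $\frac12bVf''$ adds a mass $\frac12b\int Vf''$ outside the strip. This mass has to be taken from the strip, and the cheapest way is to take it evenly.

Part i) applies to the RIG kernel for every choice of $b\to0$. It also shows that the rate $n^{-4/5}$ cannot be restored by changing that kernel on a shrinking strip, as long as it stays non-negative and subproper. Next, take a fixed symmetric kernel on $[-h,h]$, with $h\to0$, and modify it on a strip of width $O(h)$. Then $W(1)$ is of order $h^2$, and (5) is at least of order $h^3+(nh)^{-1}$. For the densities of Proposition 4, no non-negative subproper correction of this kind improves on the rate $n^{-3/4}$ of reflection.

## 3 Examples

Table 1 gives the optimal constant of Proposition 3 for four densities. The first two belong to the Monte Carlo design of SCAILLET (2004). All entries come from closed form integrals.

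Table 1: **Smallest limit of $n^{4/5}MISE$ under (A1)–(A3)**

| Density | $V(x)$ | $\int fV^{-1/2}$ | $\int(Vf'')^2$ | $Q_f(V)$ |
|---|---|---|---|---|
| Gamma, $xe^{-x}$ | $x$ | $\sqrt\pi/2$ | $1/4$ | .300 |
| Weibull, $2xe^{-x^2}$ | $x$ | $\Gamma(3/4)$ | $\frac{33}4\sqrt{\pi/8}$ | .713 |
| $(1+2x)e^{-x}/3$ | $1+x$ | $2/3$ | $19/36$ | .278 |
| Half-normal, $\sqrt{2/\pi}\,e^{-x^2/2}$ | $1$ | $1$ | $3/(4\sqrt\pi)$ | .367 |

The RIG constants for the first two rows are $5/16$ and .742. The last three rows have disjoint sets $\mathcal V_f$. By Proposition 2, a sequence of proper kernels satisfying (A2) and (A3) has MISE $O(n^{-4/5})$ for at most one of these three densities.

The exponential density $e^{-x}$ falls under Proposition 4. Here $f''=f$, and Jensen's inequality gives $\int fV^{-1/2}\geq(\int fV)^{-1/2}$, with equality for constant $V$. Hence $C_f=\frac54R^{4/5}\approx.436$. For a strip of width $n^{-2/5}$, which is the usual order for the RIG and modified gamma kernels, the best MISE of a proper kernel is asymptotic to $C_fn^{-18/25}$.

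## 4 Concluding remarks

Non-negativity, unit mass and centring leave little freedom in the design of a kernel on the half-line. For smooth densities which vanish linearly at the origin, they lead, among localised kernels, to the variance function of the RIG kernel. For densities such as the exponential, they rule out the usual rate.

The bounds concern linear estimators with non-random kernels. They do not cover data-driven bandwidths, or nonlinear corrections such as those of JONES and FOSTER (1996) and GLAD, HJORT and USHAKOV (2003). For strips of width $O(n^{-2/3})$ we have proved only lower bounds.

## APPENDIX

### Proof of Proposition 1

*1) Necessity*

Let $\phi_s(u)=(s-u)_+$. For $x\neq s$ we have
$$\phi_s(u)=\phi_s(x)-1_{\{x<s\}}(u-x)+G_s(x,u).$$
Centring gives $T\phi_s(x)-\phi_s(x)=\int G_s(x,u)K(x,u)du$ for $x>\delta$, $x\neq s$. We integrate over $x>\delta$. Since $\int_\delta^\infty T\phi_s=\int\phi_sm<\infty$, we obtain (2).

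Thus $W(0)=W'(0)=0$ and $W''=2(m-1_{\{u>\delta\}})$ almost everywhere. The derivative $W'$ is non-decreasing on $[0,\delta]$ and non-increasing afterwards, with $W'(\delta)\leq2\delta$. It cannot take a negative value, because $W\geq0$ on the whole half-line. Finally,
$$\int W=\int_\delta^\infty\!\!\int(u-x)^2K(x,u)\,du\,dx>0 .$$
Hence $W'(\delta)>0$, which gives $\delta>0$ and $W>0$ on $(\delta,\infty)$.

*2) Sufficiency*

As $h^2$ is positive and concave, it is non-decreasing, and $h^2(x)/x$ is non-increasing. For $x>\delta$ this gives
$$h(x)\leq\sqrt{\delta x}\leq x,\qquad 0\leq h'(x)\leq\frac{h(x)}{2x}\leq\frac12\quad\text{a.e.}\tag{6}$$
So (3) is a density on $(0,\infty)$ with mean $x$. For $|z|\leq1$, the map $x\mapsto x+zh(x)$ has derivative in $[\frac12,\frac32]$. A change of variables gives, for almost every $u$,
$$m(u)=\int_0^1k(z)(D_1+D_2)dz,\qquad D_1=\frac1{1+zh'(x_1)},\qquad D_2=\frac1{1-zh'(x_2)} .$$
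Here $x_1,x_2>\delta$ solve $x_1+zh(x_1)=u=x_2-zh(x_2)$, and $D_i=0$ if $x_i$ does not exist. It suffices to show that $D_1+D_2\leq2$.

If $x_1$ does not exist, this follows from (6). Otherwise both points exist. Writing $h_i=h(x_i)$, we have $x_2-x_1=z(h_1+h_2)$. The chord of $h^2$ over $[x_1,x_2]$ therefore has slope $(h_2-h_1)/z$, and concavity yields
$$2h_1h'(x_1)\geq\frac{h_2-h_1}z\geq2h_2h'(x_2).$$
It follows that
$$D_1\leq\frac{2h_1}{h_1+h_2},\qquad D_2\leq\frac{2h_2}{h_1+h_2},$$
with equality if $h^2$ is affine. Both points exist when $u>2\delta$, which gives the last statement.

### Two lemmas

When the MISE is finite, it equals $\int(Tf-f)^2+n^{-1}S-n^{-1}\int(Tf)^2$, where
$$S=\iint K(x,u)^2f(u)\,du\,dx .$$
Since $(Tf)^2\leq2(Tf-f)^2+2f^2$, we have in all cases, for $n>2$,
$$\left(1-\frac2n\right)\int(Tf-f)^2+\frac Sn-\frac2n\int f^2\ \leq\ MISE\ \leq\ \int(Tf-f)^2+\frac Sn .\tag{7}$$

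The first lemma is an averaged form of the classical optimality property of $k$.

**Lemma 1.** *Let $b_n\to0$, and let $V\geq0$ be continuous on $(0,\infty)$. Suppose that, for every compact interval $J\subset(0,\infty)$ and every $c>0$,*
$$\int_J|e_{0,n}|\to0,\qquad\limsup\, b_n^{-1}\int_J\int\min\{(u-x)^2,cb_n\}K_n(x,u)\,du\,dx\leq\int_JV .$$
*Then $\liminf b_n^{1/2}S_n\geq R\int fV^{-1/2}$.*

*Proof.* Fix $J$ and $\varepsilon>0$. Put $v=\max_JV+\varepsilon$, $h^2=5b_nv$ and
$$k_h(t)=\frac1hk\left(\frac th\right)=\frac3{4h}\left(1-\frac{\min(t^2,h^2)}{h^2}\right).$$
From $K_n^2\geq2K_nk_h(u-x)-k_h(u-x)^2$ and $\int k_h^2=3/(5h)$, we get
$$\int_J\int_{|u-x|<h}K_n^2\,du\,dx\geq\frac{|J|}h\left(\frac32-\frac3{10}-\frac35+o(1)\right)=\frac{|J|\,(R+o(1))}{\sqrt{b_nv}} .$$
The contribution of $x\in J$ to $b_n^{1/2}S_n$ thus has lower limit at least $R|J|v^{-1/2}\min_Jf$. Summing over finer and finer partitions of a compact interval $I$ gives the lower bound $R\int_If(V+\varepsilon)^{-1/2}$. Now let $\varepsilon\downarrow0$ and $I\uparrow(0,\infty)$. ∎

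**Lemma 2.** *Let $V$ be positive and concave on $(0,\infty)$, and equal to $\alpha+\beta x$ near the origin. Let $h^2=5bV$, and let $\eta=O(b^{1/2})$ be the positive root of $\eta^2=5b(\alpha+\beta\eta)$. Consider the kernel (3) with $\delta=\eta$, and its function $W$. As $b\to0$:*

*i) $b^{-1}(Tf-f)-\frac12Vf''$ tends to zero uniformly on $(\eta,L]$ for each $L$, and in the norms of $L^1(\eta,\infty)$ and $L^2(\eta,\infty)$;*

*ii) $b^{1/2}\int_\eta^\infty\int K(x,u)^2f(u)\,du\,dx\to R\int fV^{-1/2}$;*

*iii) for small $b$, $W'(2\eta)=b\beta$ and $bV(\eta)\leq W(2\eta)\leq bV(4\eta)$.*

*Proof.* For small $b$ we have $h(\eta)=\eta$, so that (6) applies. Concavity gives
$$V(1)\min(1,x)\leq V(x)\leq V(1)\max(1,x).\tag{8}$$

i) By Taylor's formula,
$$b^{-1}(Tf-f)(x)=5V(x)\int_{-1}^1\!\int_0^1z^2k(z)(1-\theta)f''(x+\theta zh(x))\,d\theta\,dz .$$
Since $\int z^2k(z)dz=1/5$, uniform convergence follows. For $x>L\geq\max(1,4\eta)$, the point $y=x+\theta zh(x)$ satisfies $y\geq x/2$ and $dy/dx\geq1/2$. By (8) and Minkowski's inequality, the $L^p(L,\infty)$ norm of the right side is at most a constant times $(\int_{L/2}^\infty|yf''(y)|^pdy)^{1/p}$. For $p=1,2$, this tends to zero as $L\to\infty$.

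ii) The left side equals
$$\int_\eta^\infty(5V(x))^{-1/2}\int k(z)^2f(x+zh(x))\,dz\,dx .$$
On $(\eta,L]$ we use dominated convergence and (8). By the same change of variables as in i), the remainder is at most a constant times $\int_{L/2}^\infty f$.

iii) Take $u=2\eta$ and $0<z<1$ in part 2) of the preceding proof. By (6), the points $x_1,x_2$ lie in $(\eta,4\eta)$. They are therefore the two roots of $(x-2\eta)^2=5bz^2(\alpha+\beta x)$, and $x_1+x_2=4\eta+5b\beta z^2$. Hence
$$\int_0^{2\eta}m=\int_0^1k(z)(x_1+x_2-2\eta)dz=\eta+\frac{b\beta}2,\tag{9}$$
and (2) gives $W'(2\eta)=b\beta$. Next, if $Z$ has density $k$,
$$W(2\eta)=2\int_\eta^{4\eta}E\left(h(x)Z-|x-2\eta|\right)_+dx .$$
The integrand increases with the value of $h(x)$, which lies between $h(\eta)=\eta$ and $h(4\eta)$. For a constant $h$, the same expression integrated over the real line equals $h^2/5$. For $h=\eta$ the integrand vanishes outside $(\eta,3\eta)$. Both bounds follow. ∎

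### Proof of Proposition 2

We work along the given subsequence. Put $b=n^{-2/5}$ and
$$B_ng=b^{-1}(T_ng-g),\qquad v_n(x)=b^{-1}\int\min\{(u-x)^2,1\}K_n(x,u)du .$$
By assumption, $B_nf$ is bounded in $L^2(0,\infty)$. By (A1) and Fubini's theorem,
$$\int B_n\phi=b^{-1}\int(M_n-1)\phi\to0\quad\text{whenever }\phi/f\text{ is bounded.}\tag{10}$$
This covers every continuous $\phi$ with compact support in $(0,\infty)$. For such a $\phi$, (A3) shows that (10) remains true if we integrate $B_n\phi$ only over a compact interval $I\subset(0,\infty)$ whose interior contains the support.

*1) Local expansion*

Let $g\in C^2[0,\infty)$ be bounded, and put $\rho_g(x,u)=g(u)-g(x)-(u-x)g'(x)$. Then
$$T_ng(x)-g(x)=e_{0,n}(x)g(x)+e_{1,n}(x)g'(x)+\int\rho_g(x,u)K_n(x,u)du .$$
For $x$ in a compact interval $J\subset(0,\infty)$ and $\varepsilon<1$,
$$\left|\rho_g(x,u)-\tfrac12g''(x)\min\{(u-x)^2,1\}\right|\leq\omega(\varepsilon)\min\{(u-x)^2,1\}+C(1+u)1_{\{|u-x|>\varepsilon\}},$$
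where $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. By (A2) and (A3), $\int_Jv_n$ is finite for large $n$, and
$$\int_J\left|B_ng-\tfrac12v_ng''\right|\leq\omega(\varepsilon)\int_Jv_n+o(1).\tag{11}$$

*2) Local boundedness of $v_n$*

A density on the half-line is not affine. So there is a non-degenerate compact interval $J_0\subset(0,\infty)$ on which $|f''|$ is bounded away from zero. Taking $g=f$ and $\varepsilon$ small in (11) gives $\int_{J_0}v_n=O(1)$.

Now let $J\subset(0,\infty)$ be any compact interval. Choose a continuous $\psi\geq0$, with compact support in $(0,\infty)$, which equals one on a neighbourhood of $J$. Choose a continuous $\chi$, of arbitrary sign and with compact support in the interior of $J_0$, such that $\int\chi=\int\psi$ and $\int x\chi=\int x\psi$. Then
$$\phi(x)=\int_0^x(x-s)(\psi-\chi)(s)ds$$
has compact support in $(0,\infty)$. Take $I$ as above and containing $J\cup J_0$.

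If $\varepsilon$ is small, $x\in I\setminus J_0$ and $|u-x|\leq\varepsilon$, then $\phi''=\psi$ between $x$ and $u$. Hence $\rho_\phi(x,u)\geq\frac12(u-x)^21_J(x)$. With (A2) and (A3), this gives
$$\int_{I\setminus J_0}B_n\phi\geq\frac12\int_{J\setminus J_0}v_n-o(1).$$
But $\int_IB_n\phi\to0$, and $\int_{J_0}B_n\phi=O(1)$ by (11). Thus $\int_Jv_n=O(1)$.

*3) The limit is affine*

Along a further subsequence, the measures $v_n(x)dx$ converge vaguely on $(0,\infty)$ to a measure $\mu$. By (10) and (11), $\int\phi''d\mu=0$ for every smooth $\phi$ with compact support. Therefore $\mu$ has a density $V(x)=\alpha+\beta x$, and $\alpha,\beta\geq0$ because $\mu\geq0$. Since $\mu$ has no atoms, (11) gives
$$\int_J\psi\,B_ng\to\frac12\int_J\psi\,Vg''\tag{12}$$
for every continuous $\psi$. Lemma 1 and (7) give
$$\liminf n^{4/5}MISE(K_n)\geq\liminf\int(B_nf)^2+R\int fV^{-1/2}.\tag{13}$$
The left side is finite, so $V\neq0$.

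*4) The condition at the origin*

Let $\phi=\zeta f$, where $\zeta$ is smooth, equals one on $[0,1]$ and vanishes on $[2,\infty)$. Fix $0<a<1/2$. By (A3),
$$\int_3^\infty B_n\phi\to0,\qquad\int_0^a(B_n\phi-B_nf)\to0 .$$
By the Cauchy–Schwarz inequality, $|\int_0^aB_nf|\leq C\sqrt a$, with $C$ independent of $a$ and $n$. By (12),
$$\int_a^3B_n\phi\to\frac12\int_a^3V\phi''=\frac12\left(\beta f(a)-V(a)f'(a)\right).$$
Inserting these facts in (10), we find $|\beta f(a)-V(a)f'(a)|\leq2C\sqrt a$. Letting $a\to0$ gives $\beta f(0)=\alpha f'(0)$, so that $V\in\mathcal V_f$.

### Proof of Proposition 3

*1) Lower bound*

Suppose that the lower limit is finite, and apply the preceding proof to a subsequence which attains it. The functions $B_nf$ are bounded in $L^2$, so by (12) they converge weakly to $\frac12Vf''$. By weak lower semicontinuity of the norm, the right side of (13) is at least $\frac14\int(Vf'')^2+R\int fV^{-1/2}$. This is at least $Q_f(V)$, because for $A,B>0$,
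$$\min_{t>0}\left(\tfrac14Bt^2+At^{-1/2}\right)=\tfrac54A^{4/5}B^{1/5},\quad\text{attained at }t=(A/B)^{2/5}.\tag{14}$$

*2) Attainment*

The kernel $K_{V,b}$ is proper and centred beyond $\delta=O(b^{1/2})$. It vanishes unless $|u-x|\leq\max(2\delta,\sqrt{\delta x})$. Hence (A1)–(A3) hold. Lemma 2, with $\eta=\delta$, deals with $x>\delta$, and it remains to study the strip.

Since $V\in\mathcal V_f$, there is a constant $c$ such that $f(x)=cV(x)+O(x^2)$ near zero. The function $1-m=1_{\{u\leq\delta\}}-\frac12W''$ vanishes beyond $2\delta$. By Lemma 2 iii),
$$\int_0^{2\delta}W''V=W'(2\delta)V(2\delta)-\beta W(2\delta)=\beta\left(bV(2\delta)-W(2\delta)\right)=O(b\delta).$$
As $\delta^3=O(b\delta)$, we deduce that
$$\int(1-m)f=c\int_0^\delta V+O(b\delta).$$
On the strip, $V(x)/\int_0^\delta V\leq2/\delta$. So (4) gives $Tf(x)=cV(x)+O(b)=f(x)+O(b)$, uniformly in $x\leq\delta$. The strip contributes $O(b^2\delta)$ to the integrated squared bias, and at most $8\sup f$ to $S$. By (7),
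$$MISE(K_{V,b})\leq(1+o(1))\left(\frac{b^2}4\int(Vf'')^2+\frac R{n\sqrt b}\int fV^{-1/2}\right).$$
The left inequality in (7) and Lemma 2 give the matching lower bound. We conclude by (14).

### Proof of Proposition 4

*1) The constant*

A positive concave function on $(0,\infty)$ can be written as
$$V(x)=\alpha+\beta x+\int\min(x,s)\,\nu(ds),$$
with $\alpha,\beta\geq0$ and $\nu$ a non-negative measure. Integration by parts gives
$$\int Vf''=-\alpha f'(0)+\beta f(0)+\int(f(0)-f(s))\,\nu(ds).$$
By assumption, there is $c_0>0$ such that $-f'(0)\geq c_0$, $f(0)\geq c_0$ and $f(0)-f(s)\geq c_0\min(1,s)$ for all $s$. Hence $\int Vf''\geq c_0V(1)$.

The expression defining $C_f$ does not change when $V$ is multiplied by a positive constant, so we may take $V(1)=1$. By (8), $\int fV^{-1/2}$ then lies between two positive constants depending only on $f$. Thus $0<C_f<\infty$.

*2) Lower bound*

Put $b_n=W_n(1)$. For large $n$, Proposition 1 gives $0<b_n\leq2\delta_n$. Monotonicity of $W_n$ and concavity beyond $\delta_n\leq1/2$ give $W_n(x)/b_n\leq\max(1,2x)$. Every subsequence therefore has a further subsequence along which $W_n/b_n$ converges, locally uniformly on $(0,\infty)$, to a positive concave $V$ with $V(1)=1$. We work along it.

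By (2), two integrations by parts and dominated convergence,
$$\int_{\delta_n}^\infty(T_nf-f)=\frac12\int W_n''f=\frac12\int W_nf''=\frac{b_n}2\left(\int Vf''+o(1)\right).$$
This quantity is positive for large $n$. Since $K_n$ is subproper, $\int T_nf\leq1$, so it is a lower bound for $\int_0^{\delta_n}(f-T_nf)$. The Cauchy–Schwarz inequality yields
$$\int(T_nf-f)^2\geq(1+o(1))\frac{b_n^2}{4\delta_n}\left(\int Vf''\right)^2 .$$

For the variance, a direct computation gives, for $r>0$,
$$\min\{(u-x)^2,r^2\}\leq2\int_{|s-x|\leq r}G_s(x,u)ds .$$
If $J\subset(\delta_n,\infty)$, the integral $\int_J\int\min\{(u-x)^2,r^2\}K_n\,du\,dx$ is thus at most the integral of $W_n$ over the $r$-neighbourhood of $J$. Taking $r^2=cb_n\to0$, we see that Lemma 1 applies. By (7),
$$MISE(K_n)\geq(1+o(1))\left(\frac{b_n^2}{4\delta_n}\left(\int Vf''\right)^2+\frac R{n\sqrt{b_n}}\int fV^{-1/2}\right).\tag{15}$$
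The initial subsequence was arbitrary. The first statement of i) now follows from (14), and (5) follows from the bounds of part 1).

*3) Attainment*

Replace a positive concave $V$ by $xV(a)/a$ on $(0,a]$. The result is concave. As $a\to0$, both integrals in the definition of $C_f$ converge to their original values, by (8) and dominated convergence. It is therefore enough to treat a fixed $V$ which equals $\beta x$ near the origin.

Write $\delta=\delta_n$, and let $b$ be the value of $b_n$ which minimises the bracket in (15). It is of order $(\delta/n)^{2/5}$, so that $b/\delta\to0$. Let $K_0$ be the kernel of Lemma 2, defined for $x>\eta=5\beta b$, and let $m(u)=\int_\eta^\infty K_0(x,u)dx$. Put
$$\gamma=\beta b/2,\qquad r(u)=(1-m(u))1_{\{u>2\eta\}} .$$
By (9), $\int_0^{2\eta}(1-m)=\eta-\gamma$. We have $0\leq r\leq1$, and $\int r\leq\gamma$ because $W'(2\eta)=2\gamma$ and $W'\geq0$. Extend $K_0$ by
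$$K_0(x,u)=\frac{(1-m(u))1_{\{u\leq2\eta\}}}{\eta-\gamma},\qquad\gamma<x\leq\eta .$$
For these $x$, $K_0(x,\cdot)$ is a density on $(0,2\eta]$. Together with Lemma 2 i), this gives
$$\int K_0(y,u)f(u)du=f(y)+O(b),$$
uniformly in $\gamma<y\leq\delta$. Moreover $\int_\gamma^\infty K_0(x,u)dx+r(u)=1$.

We now stretch $(\gamma,\delta]$ onto $(0,\delta]$ and spread the mass $r$ evenly. Set $K=K_0$ for $x>\delta$, and
$$K(x,u)=\left(1-\frac\gamma\delta\right)K_0\left(\gamma+\left(1-\frac\gamma\delta\right)x,\,u\right)+\frac{r(u)}\delta,\qquad x\leq\delta .$$
This kernel is proper and centred beyond $\delta$. The stretching moves points by at most $\gamma$. Hence, uniformly on the strip,
$$Tf(x)-f(x)=c_n+O(b),\qquad c_n=\delta^{-1}\left(\int rf-\gamma f(0)\right).$$
Since $K$ is proper, its bias integrates to zero. By Lemma 2 i),
$$\delta c_n+O(b\delta)=-\int_\delta^\infty(Tf-f)=-\frac b2\int Vf''+o(b).$$
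The integrated squared bias on the strip is therefore $(1+o(1))\,b^2(\int Vf'')^2/(4\delta)$. Beyond the strip it is $O(b^2)$, which is negligible.

The contribution of the strip to $S$ is at most
$$2\int_\gamma^\delta\!\!\int K_0(y,u)^2f(u)\,du\,dy+\frac2\delta\int r^2f=O\left(1+\sqrt{\delta/b}\right)=o(b^{-1/2}).$$
By Lemma 2 ii) and (7), $MISE(K)$ is at most $1+o(1)$ times the bracket in (15), evaluated at $b_n=b$. Applying (14), taking the infimum over $V$ and using i), we obtain ii).

## REFERENCES

- Baker, R. (2008): "Probabilistic Applications of the Schlömilch Transformation", *Comm. Statist. Theory Methods*, **37**, 2162-2176.
- Bertin, K., S. El Kolei and N. Klutchnikoff (2019): "Adaptive Density Estimation on Bounded Domains", *Ann. Inst. H. Poincaré Probab. Statist.*, **55**, 1916-1947.
- Chacon, R. and J. Walsh (1976): "One-Dimensional Potential Embedding", *Séminaire de Probabilités X*, Lecture Notes in Mathematics, **511**, 19-23.
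- Chen, S. X. (2000): "Probability Density Function Estimation Using Gamma Kernels", *Ann. Inst. Stat. Math.*, **52**, 471-480.
- Epanechnikov, V. (1969): "Non-Parametric Estimation of a Multivariate Probability Density", *Theory Probab. Appl.*, **14**, 153-158.
- Gawronski, W. and U. Stadtmüller (1980): "On Density Estimation by Means of Poisson's Distribution", *Scand. J. Statist.*, **7**, 90-94.
- Geenens, G. (2021): "Mellin-Meijer Kernel Density Estimation on $\mathbb R^+$", *Ann. Inst. Stat. Math.*, **73**, 953-977.
- Glad, I., N. Hjort and N. Ushakov (2003): "Correction of Density Estimators that are not Densities", *Scand. J. Statist.*, **30**, 415-427.
- Hoffmann, T. and N. Jones (2015): "Unified Treatment of the Asymptotics of Asymmetric Kernel Density Estimators", arXiv:1512.03188.
- Igarashi, G. and Y. Kakizawa (2014): "Re-formulation of Inverse Gaussian, Reciprocal Inverse Gaussian, and Birnbaum-Saunders Kernel Estimators", *Statist. Probab. Lett.*, **84**, 235-246.
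- Jones, M. C. and P. Foster (1996): "A Simple Nonnegative Boundary Correction Method for Kernel Density Estimation", *Statistica Sinica*, **6**, 1005-1013.
- Jones, M. C. and D. Henderson (2007): "Kernel-Type Density Estimation on the Unit Interval", *Biometrika*, **94**, 977-984.
- Kakizawa, Y. (2018): "Nonparametric Density Estimation for Nonnegative Data, Using Symmetrical-Based Inverse and Reciprocal Inverse Gaussian Kernels through Dual Transformation", *J. Statist. Plann. Inference*, **193**, 117-135.
- Müller, H. (1991): "Smooth Optimum Kernel Estimators near Endpoints", *Biometrika*, **78**, 521-530.
- Ouimet, F. (2026): "Minimax Properties of Gamma Kernel Density Estimators under $L^p$ Loss and $\beta$-Hölder Smoothness of the Target", arXiv:2602.10103.
- Scaillet, O. (2004): "Density Estimation Using Inverse and Reciprocal Inverse Gaussian Kernels", *J. Nonparametr. Stat.*, **16**, 217-226.
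- Schuster, E. (1985): "Incorporating Support Constraints into Nonparametric Estimators of Densities", *Comm. Statist. Theory Methods*, **14**, 1123-1136.
- Terrell, G. and D. Scott (1992): "Variable Kernel Density Estimation", *Ann. Statist.*, **20**, 1236-1265.
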